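# Distributed Accelerated Proximal Coordinate Gradient Methods with a Nearly Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+\Psi$, where $f$ is convex and smooth in each of $n$ blocks and $\Psi$ is convex and block separable. Each of $K$ nodes evaluates $\tau$ partial gradients between two synchronizations. With $\kappa=K\tau$ and convexity parameter $\mu$, the DisAPCG method of Ren and Zhu takes $\tilde O(n/\sqrt{\kappa\mu})$ rounds, and they ask whether $\sqrt\kappa$ can be improved to $\kappa$. We give a method that takes
$$\tilde O\Big(\big(n/\kappa+\sqrt{n/\tau}\big)\big/\sqrt\mu\Big)$$
rounds, provided one node holds a random share of the blocks and makes its evaluations sequentially. A corresponding bound holds without strong convexity. The speedup is thus linear up to $\kappa\approx n/K$, and with one local pass per round the factor $\sqrt n$ of earlier methods drops to $\sqrt K$. Among zero-respecting methods, the bound is optimal up to logarithms for all $K$ and $\tau\le n/K$, and neither proviso can be removed.

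## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^N}F(x):=f(x)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^n\Psi_i(x_i).\tag{1}$$
Here $f$ is convex and differentiable on $\mathbb R^N$, each $\Psi_i$ is proper, closed and convex, and a minimizer exists. Examples include the Lasso and the dual of regularized empirical risk minimization (ERM). When the blocks are spread over a cluster, the running time is governed by the number of synchronized rounds and the work each node does in a round. We fix the latter and minimize the former.

### 1.1 Related Work and Motivation

Acceleration was brought to randomized coordinate descent by Nesterov [2012] and extended to (1) by APPROX [Fercoq and Richtárik, 2015] and APCG [Lin *et al.*, 2014]. The bounds in this line have the form $\tilde O(\Gamma/\sqrt\mu)$, or $\tilde O(\Gamma R_0/\sqrt\epsilon)$ without strong convexity, so we compare the factors $\Gamma$. Serial methods have $\Gamma=n$.

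One route to parallelism is mini-batching. DisAPCG [Ren and Zhu, 2017] has $\Gamma=n/\sqrt\kappa$, and its authors leave open whether $n/\kappa$ is attainable. Hydra² [Fercoq *et al.*, 2014] has $\Gamma=n/\kappa+\sqrt{n\sigma/\kappa}$ for a spectral parameter $\sigma\le n$, and Hanzely and Richtárik [2019] optimize the sampling. In the worst case these bounds are again $n/\sqrt\kappa$. Linear mini-batch speedups are known for finite sums [Allen-Zhu, 2017] and have been studied for quadratics [Garg and Dereziński, 2026].

A second route is local computation, as in CoCoA+ and its accelerated version [Ma *et al.*, 2015; 2017]. Their guarantees hold for every partition. On a worst-case partition, however, local work does not improve on the round count of accelerated gradient descent [Arjevani and Shamir, 2015; Chen *et al.*, 2016], which here means $\Gamma=\sqrt n$. For finite sums, random allocation of the data is known to help [Lee *et al.*, 2015; Hendrikx *et al.*, 2020], and Jin *et al.* [2025] show how one sample can serve many subproblems. These works are the closest to ours. They do not treat a general $f$ given by partial gradients, and each of their subproblems requires a full gradient, which costs $n/\kappa$ rounds in our setting.

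We propose LocAPCG, a method with local steps, and prove nearly matching lower bounds. The table omits logarithms.

| | $\Gamma$ | $\Gamma$ at $\tau=n/K$ |
|---|---|---|
| DisAPCG; worst case of APPROX and Hydra² | $n/\sqrt\kappa$ | $\sqrt n$ |
| Lower bound for mini-batch methods or worst-case partitions (Theorem 2) | $n/\kappa+\sqrt n$ | $\sqrt n$ |
| **LocAPCG and its lower bound (Theorems 1 and 2)** | $n/\kappa+\sqrt{n/\tau}$ | $\sqrt K$ |

### 1.2 Outline of The Paper

Section 2 gives the setting, the method and the main theorems. Section 3 shows how one node carries out the innermost step. Section 4 specializes the result to ERM, and Section 5 concludes. All proofs are in the appendix.

## 2 The LocAPCG Method

### 2.1 Notations, Assumptions and Settings

Write $x=\sum_iU_ix_i$ with $x_i\in\mathbb R^{N_i}$, and $\nabla_if=U_i^\top\nabla f$. Node $k$ holds a set $S_k$ of $n/K$ blocks. These sets partition $[n]$ and never change. Let $1\le\tau\le n/K$ and $\kappa=K\tau$.

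A *call* by node $k$ consists of one evaluation of $\nabla_if$ and one proximal step for $\Psi_i$, with $i\in S_k$. In a *round*, each node makes at most $\tau$ calls, one after another, and then broadcasts the results. An iteration of DisAPCG is one round. Vector arithmetic is not counted, and the nodes share random coins that are independent of the partition.

The first two assumptions are those of Ren and Zhu.

**Assumption 1.** *For all $x$, $i$ and $h_i$, $\|\nabla_if(x+U_ih_i)-\nabla_if(x)\|_2\le L_i\|h_i\|_2$.*

**Assumption 2.** *For some $\mu\in[0,1]$, all $x\in\operatorname{dom}\Psi$ and all $y$, $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|_L^2$, where $\|x\|_L^2=\sum_iL_i\|x_i\|_2^2$.*

**Assumption 3.** *$S_1$ is a uniformly random subset of size $n/K$, drawn independently of the problem and the starting point.*

The other shares may be adversarial. One initial shuffle of the data ensures Assumption 3.

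We rescale the blocks so that $L_i=1$ and write $\|\cdot\|$ for $\|\cdot\|_L$.

**Lemma 1** ([Richtárik and Takáč, 2016]). *If $h$ has at most $m$ nonzero blocks, then $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac m2\|h\|^2$.*

In particular, $\nabla f$ is $n$-Lipschitz and $1/n$-cocoercive [Nesterov, 2004, Theorem 2.1.5].

Our subproblems keep $f$ and replace $\Psi$ by another separable function $\psi$. Each $\psi$ comes with a *center* $z$, an *active set* $I$ and a *density* $q$. For $i\notin I$, $\psi_i$ is the indicator function of $\{z_i\}$. For $\Psi$ itself, $I=[n]$ and $q=1$. We use two operations, which preserve $I$ and $q$:
$$\psi^\beta(v)=\psi(v)+\tfrac\beta2\|v-z\|^2,\qquad \psi[x,\eta]\big((1-\eta)x+\eta v\big)=\eta\,\psi(v).$$
Every active $\psi_i$ below is a shifted and rescaled copy of $\Psi_i$ plus an isotropic quadratic. Minimizing $\langle\nabla f(p),\cdot\rangle+\psi^\beta$ therefore takes one call per active block. We call such a computation a *sweep*.

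Given a budget of $T$ rounds and $\delta\in(0,1)$, set
$$\ell=\lceil C_0\log(2NT/\delta)\rceil,\qquad q_0=\kappa/n,\qquad H_0=\min\{n,12K\ell\},\qquad J=\lceil\log_22n\rceil,$$
where $C_0$ is a large absolute constant.

### 2.2 The LocAPCG Algorithm

Algorithm 1 is a restarted accelerated scheme. Its steps, given in Algorithm 2, invoke the same scheme on smaller active sets.

---
**Algorithm 1** LocAPCG for $\mu>0$, with at most $\bar t$ outer steps.

Start from $x=x_{\rm init}\in\operatorname{dom}\Psi$. Repeat $\lfloor\bar t\sqrt\mu/128\rfloor$ times:
$$x\leftarrow\mathrm{Accelerate}\big(\Psi,x,x,3,\lceil128/\sqrt\mu\rceil,2^{10},\mathrm{Branch}\big).$$
Output $\hat x=\arg\min_u\{\langle\nabla f(x),u\rangle+\Psi(u)+\frac n2\|u-x\|^2\}$.

**Accelerate**$(\psi,x,z,a,b,H,\mathrm{Step})$. Do the following for $t=a+1,\dots,b$, then return $x$.

1. Set $\theta=(2t-1)/t^2$ and $\beta=4H/(2t-1)$.
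2. $(x,p)\leftarrow\mathrm{Step}(\psi,x,z,\theta,\beta,H)$.
3. $z\leftarrow\arg\min_v\{\langle\nabla f(p),v\rangle+\psi^\beta(v)\}$.

---
**Algorithm 2** The steps.

**Branch**$(\psi,x,z,\theta,\beta,H)$.

1. Set $\omega_j=4^j(\frac3{4\theta}-1)$, $\eta_j=\frac1{1+\omega_j}$, $\beta_j=\beta(1-2^{-j-1})$, $s_j=2^{9-j}/H$, and $x^0=x$.
2. Write $\chi^j=\psi^{\beta_j}[x^j,\eta_j]$ and $y^j=(1-\eta_j)x^j+\eta_jz$. For $j=0,\dots,J-1$, compute $x^{j+1}=\mathrm{Sample}(\chi^j,x^j,y^j,s_j)$.
3. Return $(x^1,y^J)$.

**Sample**$(\chi,x,y,s)$.

1. Keep each active block independently with probability $s$. For kept blocks let $\hat\chi_i(u_i)=s^{-1}\chi_i(y_i+s(u_i-y_i))$. For all others let $\hat\chi_i$ be the indicator of $\{y_i\}$. The density $q$ of $\hat\chi$ is $s$ times that of $\chi$.
2. If $q\le q_0$, take $a=\lceil\sqrt{H_0}\rceil$ and Step = Leaf. Otherwise take $a=\lceil2^{20}\min\{q^{-1/4},\sqrt{q/q_0}\}\rceil$ and Step = Branch.
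3. Return $\mathrm{Accelerate}(\hat\chi,x,y,a,2a,a^2,\mathrm{Step})$.

**Leaf**$(\psi,x,z,\theta,\beta,H)$.

1. Let $\chi=\psi^\beta[x,\theta]$, $y=(1-\theta)x+\theta z$ and $\Pi(p)=\arg\min_u\{\langle\nabla f(p),u\rangle+\chi(u)\}$.
2. If $H_0=n$ or $\Pi(y)=y$, return $(\Pi(y),y)$.
3. Let $u^*$ be the minimizer of $f+\chi$.
4. Set $h=\|\Pi(y)-y\|/(8n^3\sqrt N)$, draw $\zeta$ uniformly from $[0,1)$, and round coordinatewise: $p=y+h\lfloor(u^*-y)/h+\zeta\mathbf 1\rfloor$. Return $(\Pi(p),p)$.

---

We comment on the three routines.

**Branch.** The first stage produces the next iterate. The later stages produce a single point whose gradient is suitable for updating $z$. Their geometric weights are in the spirit of recursive regularization [Allen-Zhu, 2018]. Warm starts allow constant-accuracy inner solves, as in gradient sliding [Lan, 2016] and RECAPP [Carmon *et al.*, 2022].

**Sample.** The kept blocks move $1/s$ times farther, as in APPROX and APCG. Multi-level sketching has been used for linear systems [Dereziński *et al.*, 2025]. Our argument needs no spectral approximation.

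**Leaf.** Step 3 cannot be executed exactly. We call the algorithm as written the *ideal run*. The actual method replaces $u^*$ by the approximation of Section 3.

For $\mu=0$, we apply Algorithm 1 to $\frac12(F+\frac\nu2\|\cdot-x_{\rm init}\|^2)$ with $\nu=2(512\ell/\bar t)^2$.

### 2.3 Convergence Analysis

Let $R_0$ be the distance from $x_{\rm init}$ to the solution set, and put
$$\Gamma=\frac n\kappa+\ell^4\log_2^{11}\!\Big(\frac{2n}\kappa\Big)\sqrt{\frac n\tau}.$$
Throughout, $c,C>0$ denote absolute constants.

**Theorem 1.** *Let Assumptions 1–3 hold. For a suitable $\bar t=\Theta(T/\Gamma)$, there is an event $\mathcal G$ of probability at least $1-\delta$ on which LocAPCG ends within $T$ rounds, and the following hold.*

*(a) If $\mu>0$ and $T\ge C\Gamma$, then*
$$\mathbb E\big[(F(\hat x)-F^*)\mathbf 1_{\mathcal G}\big]\le\frac{3n}\mu\exp\Big(-\frac{c\sqrt\mu\,T}\Gamma\Big)\big(F(x_{\rm init})-F^*\big).$$

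*(b) If $\mu=0$ and $T\ge C\ell\Gamma$, then*
$$\mathbb E\big[(F(\hat x)-F^*)\mathbf 1_{\mathcal G}\big]\le C\Big(\frac{\ell\,\Gamma R_0}T\Big)^2.$$

Up to logarithms, this saves a factor $\min\{\sqrt\kappa,\sqrt{n/K}\}$ in rounds over DisAPCG in both cases. Markov's inequality gives the following answer to the question of Ren and Zhu.

**Corollary 1.** *Let $\mu>0$, $\epsilon\le F(x_{\rm init})-F^*$, and $\kappa\le n/\big(K\ell^8\log_2^{22}(2n/\kappa)\big)$. Then $F(\hat x)-F^*\le\epsilon$ with probability at least $1-2\delta$ once*
$$T\ge\frac{Cn}{\kappa\sqrt\mu}\log\frac{3n(F(x_{\rm init})-F^*)}{\mu\epsilon\delta}.$$

For the lower bound take $\Psi=0$ and $x_{\rm init}=0$. Following Carmon *et al.* [2020], call a method *zero-respecting* if each nonzero coordinate of a query point or of the output has been nonzero in a partial gradient already known to the node concerned. DisAPCG, APPROX, Hydra² and LocAPCG all have this property.

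**Theorem 2.** *Let $0<\mu\le1/4$. For every randomized zero-respecting method with $T$ rounds, there is a quadratic satisfying Assumptions 1 and 2, with $N_i=4\kappa T$, such that*
$$\mathbb E F(\hat x)-F^*\ge\frac\mu4\exp\Big(-\frac{C\sqrt\mu\,T}{\Gamma_-}\Big)R_0^2,\qquad\Gamma_-=\frac n\kappa+\frac{\sqrt{n/\tau}}{\log2K}.$$
*This holds even if every node may call every block. One may take $\Gamma_-=n/\kappa+\sqrt n$ in either of two cases:*

*(i) all calls of a round are chosen at its start;*

*(ii) $K\ge2$, the partition is fixed before $f$ is chosen, and nodes call only their own blocks.*

Taking $\mu=(\Gamma_-/T)^2$ gives the lower bound $\Omega(\Gamma_-^2R_0^2/T^2)$ for convex problems when $T\ge2\Gamma_-$. So within this class both parts of Theorem 1 are tight up to logarithms, and linear speedup ends at $\kappa\approx n/K$.

**Remark 1.** Suppose node $k$ makes $\tau_k$ calls per round and stores $n\tau_k/\kappa$ blocks, where $\kappa=\sum_k\tau_k$. Theorem 1 then holds with $\tau_1$ in place of $\tau$, if $\kappa/\tau_1$ replaces $K$ in the algorithm. The fastest node should therefore receive the random share.

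**Remark 2.** Without Assumption 3, a simplified Leaf gives Theorem 1 with $\sqrt n$ in place of $\sqrt{n/\tau}$. Suppose further, as for Hydra², that $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac12h^\top Mh$, where $M\succeq0$ has norm $\sigma$ and diagonal blocks of norm at most 1. Then $\sqrt{\sigma+n/\kappa}$ may be used instead, so the benefit of a small $\sigma$ is retained.

## 3 Efficient Implementation

Node 1 first builds a list $\xi$ of $n/K$ indices from its own share, by a device of Lee *et al.* [2015]. Suppose $j$ distinct indices have appeared so far. With probability $j/n$, the next entry is a uniformly chosen one of them. Otherwise it is a uniformly chosen unused element of $S_1$. Under Assumption 3, that element is uniform on the $n-j$ unused indices, given the previous entries. Hence the entries of $\xi$ are independent and uniform on $[n]$.

The list is built once, and every Leaf reads it from the beginning. Algorithm 3 is a coordinate analogue of SVRG [Johnson and Zhang, 2013].

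---
**Algorithm 3** Replacement for step 3 of Leaf.

Set $m=\lfloor n/(K\ell)\rfloor$, $\eta=2/m$ and $\bar x=\bar u=y$. Repeat for $\ell$ epochs:

1. Node 1 sets $x^0=\bar x$. For $t=1,\dots,m$, with $i$ the next entry of $\xi$, it computes
$$p^t=(1-\eta)x^{t-1}+\eta\bar u,\qquad x^t=p^t+\eta nU_i\big(\Pi_i(p^t)-\bar u_i\big).$$
2. Draw $t$ uniformly from $[m]$ and set $(\bar x,\bar u)\leftarrow(x^{t-1},\Pi(p^t))$, using one sweep.

Use $\bar u$ in place of $u^*$.

---

An inactive index needs no call, because then $\Pi_i(p^t)=\bar u_i=y_i$.

Reusing $\xi$ could make later subproblems depend on it. Jin *et al.* [2025] prevent this by perturbing very accurate solutions. We use the related shifted rounding of Saks and Zhou [1999], under which $\bar u$ and $u^*$ almost always round to the same point.

**Proposition 1.** *Let $\bar t\le T$, and drive the actual and ideal runs with the same coins. With probability at least $1-\delta$, every Leaf returns the same pair in both runs, and the actual run takes at most $C_1(\bar t+1)\Gamma$ rounds. Here $C_1$ is an absolute constant.*

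## 4 Application to Primal-dual ERM Problem

Consider minimizing $\frac1n\sum_i\phi_i(A_i^\top w)+\frac\lambda2\|w\|_2^2$, where each $\phi_i$ is convex and $1/\gamma$-smooth and $\|A_i\|_2\le R$. Its dual has the form (1), with
$$f(x)=\frac{\|Ax\|_2^2}{2\lambda n^2}+\frac\gamma{2n}\|x\|_2^2,\qquad\Psi_i(x_i)=\frac1n\Big(\phi_i^*(-x_i)-\frac\gamma2x_i^2\Big).$$
We may take $L_i=(R^2+\lambda\gamma n)/(\lambda n^2)$ and $1/\mu=1+R^2/(\lambda\gamma n)$. After one shuffle of the examples, Theorem 1 gives dual accuracy $\epsilon$ with high probability in
$$\tilde O\bigg(\Big(\frac n\kappa+\sqrt{\frac n\tau}\Big)\sqrt{1+\frac{R^2}{\lambda\gamma n}}\bigg)$$
rounds. For $\tau=n/K$ and $R^2\ge\lambda\gamma n$, this is the order obtained by the primal method of Lee *et al.* [2015], which stores additional samples. The bound here covers every $\tau\le n/K$ and stores each example once.

## 5 Conclusions

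With one random share and sequential local calls, the round complexity of (1) for zero-respecting methods is $(n/\kappa+\sqrt{n/\tau})/\sqrt\mu$ up to logarithms. The result is theoretical. Its constants and logarithmic powers are large, and we make no claim about practical speed. Reducing them, and extending Theorem 2 to arbitrary methods, remain open.

## Appendix

### A. Analysis of the Ideal Run

For $w\in\operatorname{dom}f^*$, define
$$D(x;w)=f(x)+f^*(w)-\langle w,x\rangle,\qquad P_\psi=f+\psi,\qquad G_\psi(w)=f^*(w)-\inf_v\{\langle w,v\rangle+\psi(v)\}.$$
We use three standard facts.

- $D\ge0$, and $D(x;\nabla f(p))\le\frac n2\|x-p\|^2$.
- $P_\psi(u)+G_\psi(w)\ge0$, with equality if $u$ minimizes $P_\psi$ and $w=\nabla f(u)$.
- For $u=(1-\eta)x+\eta v$ with $\eta\in[0,1]$, Fenchel's inequality at $x$ gives
$$f(u)\le D(u;g)+(1-\eta)f(x)+\eta\big(\langle g,v\rangle-f^*(g)\big).\tag{2}$$

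The ideal run has finitely many possible trajectories, so its expectations are finite sums. Each lemma below is conditional on the inputs of the routine concerned.

Call a step *valid* if its output $(x^+,p)$ satisfies, for all $w\in\operatorname{dom}f^*$,
$$\mathbb E\big[D(x^+;w)+\theta G_{\psi^\beta}(\nabla f(p))\big]\le(1-\theta)D(x;w)+\theta G_\psi(w).\tag{3}$$
Every step is invoked with $\beta\ge H\theta$. Branch is invoked with $\theta\le1/2$ and $H\ge2^{10}$, and Leaf with $H\ge H_0$.

**Lemma 2.** *If its steps are valid, Accelerate returns $x'$ such that, for all $w$ and all $u\in\operatorname{dom}\psi$,*
$$\mathbb ED(x';w)\le\frac{a^2}{b^2}D(x;w)+\Big(1-\frac{a^2}{b^2}\Big)\big(G_\psi(w)+P_\psi(u)\big)+\frac{2H}{b^2}\|u-z\|^2.$$

*Proof.* Consider one iteration. Let $g=\nabla f(p)$ and let $z^+$ be the new center. Strong convexity and $\langle g,u\rangle-f^*(g)\le f(u)$ give
$$-G_{\psi^\beta}(g)\le P_\psi(u)+\tfrac\beta2\|u-z\|^2-\tfrac\beta2\|u-z^+\|^2.$$
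Insert this in (3) and multiply by $t^2$. Since $t^2(1-\theta)=(t-1)^2$ and $t^2\theta\beta=4H$,
$$\mathbb E\big[t^2D(x^+;w)+2H\|u-z^+\|^2\big]\le(t-1)^2D(x;w)+2H\|u-z\|^2+(2t-1)\big(G_\psi(w)+P_\psi(u)\big).$$
Sum over $t$. ∎

**Lemma 3.** *If the steps it invokes are valid, Sample returns $x'$ such that, for all $w$ and all $u\in\operatorname{dom}\chi$,*
$$\mathbb ED(x';w)\le\tfrac14D(x;w)+\tfrac34\big(G_\chi(w)+P_\chi(u)\big)+s^{-1}\|u-y\|^2.$$

*Proof.* Let $\hat u_i=y_i+(u_i-y_i)/s$ on kept blocks and $\hat u_i=y_i$ elsewhere. Given the kept set, Lemma 2 bounds $\mathbb ED(x';w)$ by
$$\tfrac14D(x;w)+\tfrac34\big(G_{\hat\chi}(w)+P_{\hat\chi}(\hat u)\big)+\tfrac12\|\hat u-y\|^2.$$
We average over the kept set. The conjugate $\hat\chi_i^*(-w_i)$ equals $s^{-1}\chi_i^*(-w_i)+(s^{-1}-1)\langle w_i,y_i\rangle$ if $i$ is kept, and $-\langle w_i,y_i\rangle$ otherwise. Hence $\mathbb EG_{\hat\chi}(w)=G_\chi(w)$. Also $\mathbb E\hat\chi(\hat u)=\chi(u)$ and $\mathbb E\|\hat u-y\|^2=s^{-1}\|u-y\|^2$.

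The blocks of $\hat u-u$ are independent with mean zero. Adding them to $u$ one at a time and using Assumption 1 gives
$$\mathbb Ef(\hat u)\le f(u)+\tfrac12(s^{-1}-1)\|u-y\|^2.$$
The total coefficient of $\|u-y\|^2$ is at most $7/(8s)$. ∎

**Lemma 4.** *Branch is valid if the steps invoked by its calls to Sample are valid.*

*Proof.* Write $G_j=G_{\psi^{\beta_j}}$. Substituting the definition of $\chi^j$ gives
$$G_{\chi^j}(w)=\eta_j\big[G_j(w)+\omega_jD(x^j;w)\big]-(1-\eta_j)f(x^j).$$
Let $u^j=(1-\eta_j)x^j+\eta_jv^j$ minimize $P_{\chi^j}$, and put $w^j=\nabla f(u^j)$ and $r_j=\|v^j-z\|$. By duality, $w^j$ minimizes the bracket. Its minimum value $M_j$ satisfies
$$P_{\chi^j}(u^j)=(1-\eta_j)f(x^j)-\eta_jM_j.\tag{4}$$
Let $\mathbb E_j$ denote expectation given everything before stage $j$. Lemma 3 with $u=u^j$ gives, for all $w$,
$$\mathbb E_jD(x^{j+1};w)\le\tfrac14D(x^j;w)+\tfrac34\eta_j\big[G_j(w)+\omega_jD(x^j;w)-M_j\big]+\eta_j^2r_j^2/s_j.\tag{5}$$

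*The values $M_j$ decrease in expectation.* The function $\langle w^j,\cdot\rangle+\psi^{\beta_j}$ is minimized at $v^j$. It is strongly convex with modulus at least $d_j:=\beta_{j+1}-\beta_j=2^{-j-2}\beta$. Since $\|v-v^j\|^2+\|v-z\|^2\ge r_j^2/2$, adding $\frac{d_j}2\|v-z\|^2$ raises its minimum by at least $d_jr_j^2/4$. Therefore
$$G_{j+1}(w^j)\le G_j(w^j)-2^{-j-4}\beta r_j^2.$$
From $\theta\le1/2$ we get $\eta_j\le4^{1-j}\theta$, so $\omega_{j+1}\eta_j^2/s_j\le4\eta_j/s_j\le2^{-j-5}\beta$. At $w=w^j$ the bracket in (5) vanishes. Using $\omega_{j+1}=4\omega_j$, we obtain
$$\mathbb E_jM_{j+1}\le G_{j+1}(w^j)+\omega_{j+1}\mathbb E_jD(x^{j+1};w^j)\le M_j-2^{-j-5}\beta r_j^2.\tag{6}$$

*The last stage.* Let $g=\nabla f(y^J)$. The choice of $J$ gives $n\eta_J\le\beta-\beta_J$. So for $u=(1-\eta_J)x^J+\eta_Jv$ we have $D(u;g)\le\frac12\eta_J(\beta-\beta_J)\|v-z\|^2$, and (2) yields
$$P_{\chi^J}(u)\le(1-\eta_J)f(x^J)+\eta_J\big(\langle g,v\rangle-f^*(g)+\psi^\beta(v)\big).$$
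Minimizing over $v$ and using (4) gives $G_{\psi^\beta}(g)\le M_J$. By (6),
$$\mathbb EG_{\psi^\beta}(g)\le M_0-2^{-5}\beta r_0^2.\tag{7}$$

*The first stage.* We have $\frac34\eta_0=\theta$ and $\eta_0^2/s_0\le2^{-5}\theta\beta$. Thus (5) with $j=0$ gives
$$\mathbb ED(x^1;w)\le(1-\theta)D(x;w)+\theta\big(G_0(w)-M_0\big)+2^{-5}\theta\beta r_0^2.$$
Add $\theta$ times (7) and use $G_0\le G_\psi$. This is (3). ∎

**Lemma 5.** *The ideal Leaf is valid. Moreover, $r=\|u^*-y\|$ and $\hat r=\|\Pi(y)-y\|$ satisfy $r/(2n)\le\hat r\le2nr$.*

*Proof.* The function $\chi$ is strongly convex with modulus $\alpha=\beta/\theta\ge H_0\ge1$, and $\Pi(u^*)=u^*$. Strong monotonicity of $\partial\chi$ gives, for every $p$,
$$\langle\nabla f(p)-\nabla f(u^*),\Pi(p)-u^*\rangle\le-\alpha\|\Pi(p)-u^*\|^2.\tag{8}$$
Hence $\|\Pi(p)-u^*\|\le n\|p-u^*\|$, and so $\hat r\le2nr$. With $e=\nabla f(y)-\nabla f(u^*)$, cocoercivity and (8) give
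$$\|\Pi(y)-u^*\|^2\le\langle e,y-\Pi(y)\rangle-\|e\|^2/n\le n\hat r^2/4.$$
Thus $r\le2n\hat r$.

Let $(x^+,p)$ be the output and $g=\nabla f(p)$. We claim that
$$D(x^+;g)\le\tfrac\alpha2\|x^+-y\|^2.\tag{9}$$
If Leaf returns in step 2, this follows from Lemma 1. Otherwise $\|p-u^*\|\le h\sqrt N\le r/(4n^2)$, so $\|x^+-u^*\|\le r/(4n)$. Then $D(x^+;g)\le\frac n2(\frac r{2n})^2$ and $\|x^+-y\|\ge3r/4$, which proves (9).

Now $x^+=(1-\theta)x+\theta z^+$, where $z^+$ minimizes $\langle g,\cdot\rangle+\psi^\beta$. The right side of (9) equals $\frac{\theta\beta}2\|z^+-z\|^2$. So (2) gives
$$f(x^+)+\theta G_{\psi^\beta}(g)\le(1-\theta)f(x)-\theta\psi(z^+).$$
Add $f^*(w)-\langle w,x^+\rangle$ to both sides. Since $f^*(w)-\langle w,z^+\rangle-\psi(z^+)\le G_\psi(w)$, we obtain (3). ∎

Densities at least halve at each level, so the recursion is finite. By induction, Lemmas 4 and 5 show that every step of the ideal run is valid.

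### B. Proof of Proposition 1

**Counting steps.** The tree of invocations and their densities are deterministic. Consider an Accelerate started by Sample at density $q$. Let $\mathcal N(q)$ count the Branch steps within it, at all depths, and let $\mathcal Q(q)$ be the sum of their densities. Both vanish for $q\le q_0$. Otherwise, with $q_j'=2^{9-j}q/a^2$,
$$\mathcal Q(q)=aq+a\sum_j\mathcal Q(q_j'),\qquad\mathcal N(q)=a+a\sum_j\mathcal N(q_j').$$
We have $2^{20}\le a\le2^{21}\min\{q^{-1/4},\sqrt{q/q_0}\}$, $\sum_j2^{3(9-j)/4}\le266$ and $\sum_j2^{(9-j)/2}\le78$. Induction on the number $d$ of Branch levels gives
$$\mathcal Q(q)\le2^{22}q^{3/4},\qquad\mathcal N(q)\le2^{20}\,80^d\sqrt{q/q_0}.$$

Also $q_j'\le\max\{q^{3/2},q_0\}$, and the outer steps start Accelerate at densities at most $1/2$. Hence $(3/2)^{d-1}\le\ell_0:=\log_2(2n/\kappa)$. Since $(3/2)^{11}>80$, we get $80^d\le80\ell_0^{11}$.

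One outer step therefore contains $O(\ell_0^{11}\sqrt{n/\kappa})$ Branch steps, of total density $O(1)$. It contains at most $J\lceil\sqrt{H_0}\rceil$ times as many Leaf steps, which is $O(\ell^{3/2}\ell_0^{11}\sqrt{n/\tau})$. Since $H_0\le n$, the whole run has $O(Tn^2)$ Leaf steps and active sets.

**Accuracy of Algorithm 3.** Fix an input to Leaf that is independent of $\xi$ and reaches step 3. Then $n>12K\ell$, so $m\ge12$ and $3\eta n\le12K\ell\le\alpha$. Let $\phi=D(\cdot\,;\nabla f(u^*))$. Averaging over the next entry of $\xi$, Assumption 1 gives
$$\mathbb E\phi(x^t)\le\phi(p^t)+\eta\langle\nabla\phi(p^t),\Pi(p^t)-\bar u\rangle+\tfrac12\eta^2n\|\Pi(p^t)-\bar u\|^2.$$
Convexity and $\phi(u^*)=0$ give
$$\phi(p^t)+\eta\langle\nabla\phi(p^t),u^*-\bar u\rangle\le\phi\big((1-\eta)x^{t-1}+\eta u^*\big)\le(1-\eta)\phi(x^{t-1}).$$
Combining these with (8) and $\alpha\ge3\eta n$,
$$\eta\big[\phi(x^{t-1})+2\eta n\|\Pi(p^t)-u^*\|^2\big]\le\phi(x^{t-1})-\mathbb E\phi(x^t)+\eta^2n\|\bar u-u^*\|^2.$$
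Sum over $t$ and use $\eta m=2$. Each epoch then at least halves the expectation of $\phi(\bar x)+2\eta n\|\bar u-u^*\|^2$. This quantity starts at no more than $(n/2+2\eta n)r^2$. So at the end
$$\mathbb E\|\bar u-u^*\|^2\le2^{-\ell}(1+m/8)r^2\le2^{-\ell}nr^2.$$

**Agreement of the runs.** For reals $a,a'$, we have $\Pr(\lfloor a+\zeta\rfloor\ne\lfloor a'+\zeta\rfloor)\le|a-a'|$. By Lemma 5, $\bar u$ and $u^*$ therefore round differently with probability at most
$$\sqrt N\,\mathbb E\|\bar u-u^*\|/h\le16N^62^{-\ell/2}.$$
The ideal run uses neither the partition nor $\xi$, so this bound applies to each of its Leaf inputs. For large $C_0$, a union bound shows that with probability at least $1-\delta/2$ none of these inputs produces a discrepancy. In that case the two runs coincide, by induction over time.

**Counting rounds.** An active set $I$ of density $q$ contains each block independently with probability $q$. It is independent of the partition and of $\xi$. A binomial variable $X$ satisfies $\Pr(X>2\mathbb EX+\ell)\le e^{-\ell}$, because $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$. So with probability at least $1-\delta/2$, every active set obeys
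$$|I\cap S_k|\le2qn/K+\ell\ \text{ for all }k,\qquad|I|\le2qn+\ell,\qquad\#\{t:\xi_t\in I\}\le2|I|/K+\ell.$$

A sweep then takes at most $2qn/\kappa+\ell+1$ rounds. The sweeps that follow Branch steps cost $O(n/\kappa+\ell\ell_0^{11}\sqrt{n/\kappa})$ rounds per outer step.

A Leaf has $q\le\kappa/n$. It uses $O(\ell)$ sweeps of $O(\ell)$ rounds each, and at most $4\tau+3\ell$ further calls on node 1, spread over $\ell$ epochs. It thus takes $O(\ell^2)$ rounds. Each outer step therefore takes $O(\Gamma)$ rounds, as does the final sweep. ∎

### C. Proof of Theorem 1 and the Remarks

Take $\bar t=\lfloor T/(C_1\Gamma)\rfloor-1$, and let $\mathcal G$ be the event of Proposition 1. Since $F-F^*\ge0$, it suffices to bound the expected error of the ideal run.

**Part (a).** Let $w^*=\nabla f(x^*)$. Then $G_\Psi(w^*)+P_\Psi(x^*)=0$. Assumption 2 at $x^*$ gives $D(x;w^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x\in\mathbb R^N$. By Lemma 2, each restart multiplies $\mathbb ED(x;w^*)$ by at most $(9+2^{12}/\mu)\mu/2^{14}<1/e$.

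By Lemma 1 and convexity, the output satisfies $F(\hat x)-F^*\le\frac n2\|x-x^*\|^2\le\frac n\mu D(x;w^*)$. Hence
$$\mathbb EF(\hat x)-F^*\le\frac n\mu\,e^{1-\bar t\sqrt\mu/128}\,D(x_{\rm init};w^*).\tag{10}$$
Finally, $D(x_{\rm init};w^*)\le F(x_{\rm init})-F^*$, because $-w^*\in\partial\Psi(x^*)$.

**Part (b).** The condition on $T$ ensures $\nu\le1$. The halved regularized problem then has block constants at most 1 and convexity parameter $\nu/2$. Its minimizer lies within $R_0$ of $x_{\rm init}$. Apply (10) to it, with $D\le nR_0^2/2$, and add the regularization error:
$$\mathbb EF(\hat x)-F^*\le\Big(\frac\nu2+\frac{2n^2}\nu e^{1-4\ell}\Big)R_0^2\le\nu R_0^2.$$
The last step uses $\ell\ge\log(2n\bar t)$ and $\nu\ge2/\bar t^2$. ∎

**Remark 1.** Only the load bounds change. They become $|I\cap S_k|\le2qn\tau_k/\kappa+\ell$, and node 1 makes at most $4\tau_1+3\ell$ calls per Leaf outside the sweeps. The round counts per sweep and per Leaf are unchanged.

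**Remark 2.** Let Leaf always return $(\Pi(y),y)$. Then (9) holds whenever $f$ is $H_0$-smooth along the active blocks. For $H_0=2\kappa+\ell$, this fails with probability at most $e^{-\ell}$ per active set, by Lemma 1 and the binomial bound.

Given $M$, take $H_0=2q_0\sigma+\ell$. The matrix Chernoff bound [Tropp, 2012] states that a sum $X$ of independent positive semidefinite $N\times N$ matrices of norm at most 1 satisfies $\Pr(\|X\|\ge t)\le Ne^{(e-1)\|\mathbb EX\|-t}$. Apply it to $\sum_{i\in I}M^{1/2}U_iU_i^\top M^{1/2}$, which has the same norm as the submatrix $M_{II}$. The failure probability is at most $Ne^{-\ell}$.

In both cases, let the ideal Leaf return $(u^*,u^*)$ on failure and $(\Pi(y),y)$ otherwise, so that (9) always holds. The counting and union bounds of Appendix B, with the new $H_0$, give the claims. ∎

### D. Proof of Theorem 2

We use the chain of Nesterov [2004]. Let $d=4\kappa T$, $Q\ge4$, $\rho=\frac{\sqrt Q-1}{\sqrt Q+1}$, and
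$$h_Q(y)=\frac12\|y\|^2+\frac{Q-1}8\Big[(y_1-1)^2+\sum_{j<d}(y_j-y_{j+1})^2+(1-\rho)y_d^2\Big].$$
Its Hessian has eigenvalues in $[1,Q]$, and its minimizer is $y_j^*=\rho^j$. If $y$ vanishes beyond coordinate $l\le d/2$, then
$$\|y-y^*\|^2\ge\tfrac12\rho^{2l}\|y^*\|^2\ge\tfrac12e^{-8l/\sqrt Q}\|y^*\|^2.\tag{11}$$
Since $F-F^*\ge\frac\mu2\|\cdot-x^*\|^2$, it suffices to bound the distance from below. The two terms of $\Gamma_-$ may be treated separately, at the cost of a factor 2 in $C$.

**The term $n/\kappa$.** As in Lan and Zhou [2018], take $f(x)=\mu\sum_ih_{1/\mu}(x_i)$. A call extends the known support of one block by at most one coordinate. So the average support length is at most $\kappa T/n$. Apply (11) to each block and use Jensen's inequality.

**The second term.** For sets $B_1,\dots,B_d\subseteq[n]$ of size $b$, define
$$(Vx)_j=b^{-1/2}\sum_{i\in B_j}x_{i,j},\qquad f(x)=\mu h_Q(Vx)+\frac\mu2\big(\|x\|^2-\|Vx\|^2\big),\qquad Q=1+\frac{b(1-\mu)}\mu.$$
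The rows of $V$ are orthonormal and $\|VU_i\|^2\le1/b$. Hence Assumptions 1 and 2 hold with $L_i=1$, and $x^*=V^\top y^*$. Also $Q\ge\max\{4,b/(2\mu)\}$.

The *level* of $x$ is the largest $j$ for which some $x_{i,j}\ne0$, or 0 if $x=0$. If $x$ has level at most $l$, then $\nabla_if(x)$ has level at most $l+1$, with equality only if $i\in B_{l+1}$. This partial gradient depends on the sets only through $B_1,\dots,B_l$ and whether $i\in B_{l+1}$.

We randomize the links, in the manner of Woodworth *et al.* [2021]. Fix $\tau$ disjoint groups of size $b=\lfloor n/\tau\rfloor$, and draw each $B_j$ independently and uniformly from them. Condition on the method's coins and the partition. We maintain a stopping time $l$ for the sequence $(B_j)$, initially 0. At the start of each round, $B_1,\dots,B_l$ determine the history, and all past answers have level at most $l$. The later sets are then still independent and uniform.

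Within a round, give each node a counter $j$ that starts at $l$. A call *succeeds* if its block lies in $B_{j+1}$, and a success increases $j$ by one. The counter bounds the level of every answer the node knows. Given the history, the positions of the first $a$ successes determine the node's calls up to the last of them. They therefore determine $B_{l+1},\dots,B_{l+a}$. It follows that
$$\Pr(\text{at least }a\text{ successes})\le\binom\tau a\tau^{-a}\le2^{1-a}.$$
The largest number $a^*$ of successes among the nodes thus has conditional mean at most $\log_2K+3$. Replacing $l$ by $l+a^*+1$ restores the invariant.

After $T$ rounds, $l\le(\tau+1)T\le d/2$ and $\mathbb El\le T(\log_2K+4)$. Apply (11) to $V\hat x$ and use Jensen's inequality with $Q\ge n/(4\tau\mu)$. This gives the bound on average over the sets, and hence for some fixed choice of them.

**Cases (i) and (ii).** For (i), take every $B_j=[n]$. For (ii), let $B_j$ alternate between the blocks of two disjoint groups of $\lfloor K/2\rfloor$ nodes, as in Arjevani and Shamir [2015]. In both cases $b\ge n/3$ and the level grows by at most one per round. Now apply (11) with $l=T$. ∎
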